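# VSPO Without Reward Gaps: Sharp Iteration Complexity of Vector-Steered Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are often trained to stay accurate while acquiring a secondary behavior. Vector-Steered Policy Optimization (VSPO) does this by running GRPO on rollouts steered toward and away from that behavior. In a bandit model, Zhang et al. (2026) bound its iteration complexity by a gap-dependent multiple of $\log(1/\varepsilon)$, assuming that the steering is $\gamma$-good at every iteration. We show that no trajectory satisfies this assumption with $\gamma>0$, and we give a sharp analysis of the same update. Our weaker condition, $\omega$-alignment, holds for best-of-two steering on every instance. If the target arm maximizes accuracy, we prove that aligned VSPO converges linearly, with an exponent independent of the rewards and of the number of arms. If it is the only such arm, the dependence on $\varepsilon$ improves to the iterated logarithm $\log^*(1/\varepsilon)$. Both rates are optimal, and if another arm is more accurate, no steering makes the update converge. We also prove a separation from reward shaping: on a $K$-armed instance, VSPO puts half its mass on the target in $O(\log K)$ iterations, while GRPO needs $\Omega(K/\log K)$.

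## 1 Introduction

Post-training often has two objectives. A model should answer correctly, and it should do so in a preferred way, for example concisely or with calibrated confidence. The usual approach adds a behavioral term to the reward and runs GRPO [2]. Zhang et al. [1] instead change the sampling distribution. Their method, VSPO, samples at several intensities of a steering vector and pays each rollout a bonus determined by its intensity.

The main theoretical result of [1] is an iteration bound for VSPO in a bandit model, which is then compared with a bound for GRPO. This leaves three questions. First, the result assumes a uniform margin along the whole trajectory, and no steering rule is shown to provide one. Second, its proof replaces the reward standard deviation by a worst-case constant, although that quantity vanishes as training converges. Third, comparing two upper bounds does not show that either algorithm is faster.

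We answer these questions in the model of [1], with the same scores and the same update. Our contributions are as follows.

- **A condition that can be met.** The $\gamma$-good condition cannot hold at all iterations. If the behavioral reward is nonconstant, it cannot hold at two consecutive ones (Lemma 11). We replace it by a weaker condition that natural steering rules satisfy at every policy (Lemma 7).
- **A sharper iteration bound.** The reward range-to-gap ratio moves inside a logarithm, and can be dropped altogether. When the accuracy gap is positive, the factor $\log(1/\varepsilon)$ becomes an additive $\log^*(1/\varepsilon)$ (Theorem 2).
- **Matching lower bounds.** These give the optimal dependence on $\varepsilon$ for every instance, and identify exactly the instances on which VSPO can converge (Proposition 3 and Corollary 4).
- **A comparison of actual running times.** VSPO can be exponentially faster than GRPO in the number of arms (Proposition 5). It is asymptotically slower in $\varepsilon$ whenever another arm ties the target in accuracy.

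## 2 Related Work

The closest work is [1], from which we take the model and the idea of tracking each arm's odds against the target. Several other papers study the normalization in GRPO. Mroueh [3] derives the log-odds recursion of its mirror update for binary rewards and proves convergence. Rad et al. [4] show that the tail of a mean-field GRPO flow depends on whether the reward variance vanishes at the limit. Ge et al. [5] interpret the normalization as an adaptive step size. Scaling a Boltzmann update by the inverse standard deviation goes back at least to Mahnig and Mühlenbein [6]. These works do not treat steered sampling, where the update direction depends on the policy and can point away from the target.

Our results also relate to the theory of natural policy gradient. With a constant step size, its bandit convergence rate is governed by the reward gap [7]. Increasing or adaptive step sizes give linear and superlinear rates [7, 8, 9, 10]. Those schedules are designed to produce such rates. In VSPO, the effective step size is set by a variance that mixes accuracy with steering, and it need not increase. Finally, Wang et al. [11] prove a speedup from off-policy sampling for a different algorithm, REINFORCE with stale rollouts.

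## 3 Iteration Complexity of Vector-Steered Policy Optimization

### 3.1 Algorithm Overview

**Theoretical Setup.** There are $K\ge2$ arms with deterministic accuracy rewards $x(i)$ and behavioral rewards $y(i)$, whose ranges have lengths $D_x$ and $D_y$. Let $r=x+\alpha y$ with $\alpha>0$. As in [1], the target $i^\star$ maximizes $y$ and uniquely maximizes $r$, and the initial policy $\pi_0$ has full support. Define
$$g(i):=x(i^\star)-x(i),\qquad z(i):=\alpha\big(y(i^\star)-y(i)\big)\ge0,\qquad \Delta_i:=g(i)+z(i).$$
The extremes $g_{\min}$, $\Delta_{\min}$ and $\Delta_{\max}$ are taken over $i\ne i^\star$.

We write $\mathbb E_t$ for expectation under $\pi_t$, and set $p_t:=\pi_t(i^\star)$ and $\mathcal E_t:=r(i^\star)-\mathbb E_t r$. The iteration complexity $T(\varepsilon)$ is the least $T$ such that $\mathcal E_t\le\varepsilon$ for all $t\ge T$, or $\infty$ if there is none. The group size $G\ge2$ is even, and $\kappa:=1-1/G$.

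**GRPO.** The population score of reward-shaped GRPO is
$$A_t^{\rm GRPO}(i)=G\pi_t(i)\,\frac{\kappa\,(r(i)-\mathbb E_t r)}{\sqrt{\operatorname{Var}_t r}}.$$

**VSPO.** Steering supplies two distributions $\pi_t^\pm$ whose average is $\pi_t$. Equivalently, $\pi_t^\pm=(1\pm\rho_t)\pi_t$ with $|\rho_t|\le1$ and $\mathbb E_t\rho_t=0$. Half the group comes from each, and a sample $i\sim\pi_t^\pm$ earns $x(i)+\alpha\mathbb E_{\pi_t^\pm}y$. Put
$$a_t:=\mathbb E_t[\rho_tx],\qquad b_t:=\alpha\mathbb E_t[\rho_ty],\qquad \sigma_t^2:=\operatorname{Var}_tx,\qquad w_t(i):=\rho_t(i^\star)-\rho_t(i).$$
The means of $r$ and $y$ under the two distributions differ by $\delta_t=2(a_t+b_t)$ and $\delta_{y,t}=2b_t/\alpha$. In this notation the population score of [1] is (Appendix A.2)
$$A_t^{\rm VSPO}(i)=G\pi_t(i)\,\frac{\kappa(x(i)-\mathbb E_tx)+(b_t+a_t/G)\rho_t(i)}{S_t},\qquad S_t^2=\sigma_t^2-a_t^2+\frac{(a_t+b_t)^2}{\kappa}.\tag{1}$$
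We take the score to be zero if $S_t=0$.

**KL-Regularized Update.** With step size $\eta>0$, both methods use
$$\pi_{t+1}(i)\propto\pi_t(i)\exp\Big(\frac{\eta A_t(i)}{G\pi_t(i)}\Big).\tag{2}$$

### 3.2 Theoretical Analysis

**The Earlier Bound.** For $\gamma>0$, the steering is *$\gamma$-good* at iteration $t$ if, for every $i\ne i^\star$,
$$\frac{\delta_tw_t(i)}{2G}\ge\gamma,\qquad \delta_{y,t}w_t(i)\ge2\big(y(i^\star)-y(i)\big).\tag{3}$$
Proposition 2 of [1] states that if (3) holds for all $t$, then
$$T^{\rm VSPO}(\varepsilon)\le\left\lceil\frac{D_x+\alpha D_y}{2\eta\sqrt\kappa\,(\kappa\Delta_{\min}+\gamma)}\log\frac{\mathcal E_0}{p_0\varepsilon}\right\rceil\qquad(0<\varepsilon\le\mathcal E_0/p_0).\tag{4}$$

**Aligned Steering.** For $\omega\in(0,1]$, we call the steering *$\omega$-aligned* at iteration $t$ if
$$w_t\ge0,\qquad \mathbb E_t[zw_t]\ge\omega\,\mathbb E_tz,\qquad \operatorname{Cov}_t(z,w_t)\ge\omega\,p_t\,\mathbb E_tz.\tag{5}$$
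This condition does not involve $x$, and it asks for contrast only on average. Two examples satisfy it at every policy (Lemma 7).

- *Rank steering* draws two responses and sends one to each side. With probability $\omega$ the response with larger $y$ goes to the positive side. Otherwise, and in ties, the assignment is uniform. This rule is $\omega$-aligned, and $\omega=1$ gives best-of-two against worst-of-two.
- *Exponential steering* has $\pi_t^+/\pi_t^-\propto e^{2\beta y}$ with $\beta>0$. It is aligned with $\omega=\beta\Delta_y/\cosh^2(\beta D_y)$, where $\Delta_y$ is the smallest positive value of $y(i^\star)-y(i)$.

Every $\gamma$-good iteration is $1$-aligned and has $\delta_t>0$, after possibly exchanging the labels $\pm$ (Lemma 11).

Throughout, $h:=\min\{\eta,1/20\}$ and $C$ is a universal constant. We write $\log^*v$ for the least $n\ge0$ such that the $n$-fold iterate $\exp^{(n)}(1)$ is at least $v$.

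**Proposition 1 (Iteration complexity of GRPO).** For every instance, every $\eta>0$ and $0<\varepsilon\le\Delta_{\max}$,
$$T^{\rm GRPO}(\varepsilon)\le\frac Ch\log\frac{2\Delta_{\max}}{p_0\max\{\varepsilon,\Delta_{\min}\}}+\log^*\frac{\Delta_{\max}}\varepsilon.$$

**Theorem 2 (Iteration complexity of VSPO).** Suppose that $g_{\min}\ge0$ and that the steering is $\omega$-aligned at every iteration. Suppose also that either $\eta\le1/20$, or $\delta_t\ge0$ for all $t$. Then, for all $t\ge0$,
$$\mathcal E_t\le\frac{3\Delta_{\max}}{\omega p_0^2}\,e^{-h\omega t/560}.\tag{6}$$
Moreover, for $0<\varepsilon\le\Delta_{\max}$,
$$\boxed{\;T^{\rm VSPO}(\varepsilon)\le\frac{C}{h\omega}\log\frac{2\Delta_{\max}}{\omega\,p_0\max\{\varepsilon,g_{\min}\}}+\log^*\frac{\Delta_{\max}}\varepsilon.\;}\tag{7}$$

The bound is uniform in $K$ and $G$. For $\eta\le1/20$, the steering may lower both accuracy and total reward. The next result shows that both terms of (7) are needed, and so is the assumption $g_{\min}\ge0$.

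**Proposition 3 (Lower bounds).** Let $\eta>0$.

(a) Take two arms with total gap $\Delta$, initial mass $p_0\le1/2$, accuracy gap $0\le g_{\min}\le p_0\omega^2\Delta/2$, and rank steering. For $\varepsilon\le\Delta/2$,
$$T^{\rm VSPO}(\varepsilon)\ge\frac1{2\eta\omega}\log\frac{\omega^2\Delta}{8p_0\max\{\varepsilon,g_{\min}\}}.$$

Now fix any instance and any steering sequence, aligned or not, and let $\varepsilon\to0$.

(b) Both GRPO and VSPO have $T(\varepsilon)\ge\log^*(1/\varepsilon)-O(1)$.

(c) If $g_{\min}=0$, then $T^{\rm VSPO}(\varepsilon)\ge\frac1{4\eta}\log(1/\varepsilon)-O(1)$.

(d) If $g_{\min}<0$, then $T^{\rm VSPO}(\varepsilon)=\infty$ for all sufficiently small $\varepsilon$.

Part (a) matches the first term of (7) up to a universal constant when $\eta\le1/20$ and $\max\{\varepsilon,g_{\min}\}\le\omega^3\Delta/8$. Parts (b)–(d), together with the upper bounds, give the following classification.

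**Corollary 4.** Fix an instance, a step size $\eta\le1/20$, and an $\omega$-aligned steering sequence. As $\varepsilon\to0$, we have $T^{\rm GRPO}(\varepsilon)=\log^*(1/\varepsilon)+O(1)$ and
$$T^{\rm VSPO}(\varepsilon)=\begin{cases}\log^*(1/\varepsilon)+O(1),&g_{\min}>0,\\ \Theta(\log(1/\varepsilon)),&g_{\min}=0,\\ \infty,&g_{\min}<0.\end{cases}$$

Thus VSPO never improves on GRPO's asymptotic dependence on $\varepsilon$. It can, however, improve the dependence on the instance.

**Proposition 5 (Separation from GRPO).** Let $K\ge5$ and $\eta\le1$, and put
$$L_K:=\frac{(K-4)\log2}{\log(1+10\eta\sqrt K)}.$$

(a) There is an instance with uniform $\pi_0$ on which best-of-two VSPO has $p_t\ge1/2$ for all $t\ge4\eta^{-1}\log K$, while GRPO has $p_t<1/2$ for all $t\le L_K$.

(b) If $\eta2^K\ge11K$, there is an instance with $1$-aligned steering on which $T^{\rm VSPO}(2^{-K})\le1$ and $T^{\rm GRPO}(2^{-K})>L_K$.

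Both instances have geometrically spaced reward gaps, which GRPO resolves only a few scales at a time. In (a), steering separates all scales at once. In (b), the gain comes from replacing individual behavioral rewards by group means, which keeps their variance out of the normalizer.

The failure in Proposition 3(d) occurs because the modeled bonus $b_t$ vanishes as the policy concentrates. The implementation in [1] pays a fixed bonus for each intensity. With two intensities, this amounts to replacing $b_t$ in (1) by a constant $\bar b$. That version converges on every instance if the bonus is large enough.

**Proposition 6 (Fixed bonus).** Let $\eta\le1$, let the steering be $\omega$-aligned at every iteration, and use a positive bonus $\bar b\ge24D_x/\omega$. Let $g_+$ be the smallest positive value of $g$, or $\infty$ if there is none. Then, whatever the sign of $g_{\min}$,
$$\mathcal E_t\le\frac{D_x+\alpha D_y}{p_0}\exp\Big(-\eta t\min\Big\{\frac\omega{16},\frac{g_+}{6\bar b}\Big\}\Big).$$

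For $x\in\{0,1\}$ and $\bar b=24/\omega$, the exponential factor is at most $e^{-\eta\omega t/144}$.

## 4 Discussion

In the population model, the behavior of aligned VSPO is decided by the sign of the target's accuracy gap. A positive gap gives iterated-logarithmic complexity, a tie gives logarithmic complexity, and a negative gap prevents convergence unless the bonus is changed. The advantage over GRPO that we prove concerns instances with many reward scales.

Like [1], we use exact population scores, the identity $\pi_t=(\pi_t^++\pi_t^-)/2$, and no clipping or stabilizing constant in the denominator. The $\log^*$ rate relies on the denominator tending to zero. Our constants are not optimized, and (7) gives no gain from step sizes above $1/20$. We make no claim about sampled updates. There the mixture identity is a real restriction, since it allows a rare response to be upsampled by at most a factor of two.

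## Appendix

- Appendices A.1 and A.2 verify the steering examples and the form of the update.
- Appendix A.3 proves the one-step estimates.
- Appendices A.4–A.7 prove the results of Section 3.2.
- Appendix A.8 examines the $\gamma$-good condition.

We drop the index $t$ when considering a single iteration.

## A More on Theoretical Analysis

### A.1 More on Theoretical Setup

Since $\mathbb E\rho=0$, we have
$$a=-\mathbb E[\rho g],\qquad b=-\mathbb E[\rho z]=\operatorname{Cov}(z,w),\qquad \mathbb Ew=\rho(i^\star)\le1.$$
Aligned steering therefore satisfies
$$0\le w\le1-\rho\le2,\qquad \omega p\,\mathbb Ez\le b\le\mathbb Ez.\tag{8}$$

**Lemma 7.** Suppose that $\rho(i)$ is a nondecreasing function of $y(i)$, and that either $z\equiv0$ or $\mathbb E[w\mid z>0]\ge\omega$. Then (5) holds. This applies to rank steering and to exponential steering.

*Proof.* The case $z\equiv0$ is immediate. Otherwise $w$ is a nondecreasing function of $z$ that vanishes at $z=0$, so $w\ge0$. Chebyshev's association inequality, conditioned on $z>0$, gives
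$$\mathbb E[zw]\ge\mathbb E[w\mid z>0]\,\mathbb Ez\ge\omega\,\mathbb Ez.$$
Every term of
$$\operatorname{Cov}(z,w)=\sum_{i<j}\pi(i)\pi(j)(z(i)-z(j))(w(i)-w(j))$$
is nonnegative, and the pairs containing $i^\star$ sum to $p\,\mathbb E[zw]$. This proves (5).

For rank steering, $\rho(i)=\omega\sum_j\pi(j)\operatorname{sgn}(y(i)-y(j))$. Hence $\mathbb Ew=\rho(i^\star)=\omega\,\pi\{z>0\}$, so $\mathbb E[w\mid z>0]=\omega$.

For exponential steering, $\rho=\tanh(\beta y-\nu)$, where $\mathbb E\rho=0$ determines $\nu\in[\beta\min y,\beta\max y]$. The mean value theorem gives $w(i)\ge\beta\Delta_y/\cosh^2(\beta D_y)$ whenever $z(i)>0$. ∎

### A.2 Population Advantage Score for VSPO

The score defined in [1] is
$$\frac{(G-1)\pi(i)(x(i)-\mathbb Ex)+\frac12\pi(i)\rho(i)\big(\delta+\alpha(G-1)\delta_y\big)}{\sqrt{v^2+\delta^2/(4(G-1))}},$$
where $v^2$ is the variance of the shaped reward when the side $\pm$ is chosen uniformly.

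The average within-side variance is $\sigma^2-a^2$, and the between-side variance is $(a+b)^2$. Hence the denominator equals $S$. Also $\delta+\alpha(G-1)\delta_y=2(a+Gb)$, which gives (1).

Let $q_t(i):=\pi_t(i)/p_t$. For $S>0$, the update (2) becomes
$$q_{t+1}(i)=q_t(i)\,e^{-k(g(i)+c\,w(i))},\qquad k:=\frac{\eta\kappa}S,\qquad c:=\frac{b+a/G}\kappa.\tag{9}$$

### A.3 Technical Lemmas

**Lemma 8 (The normalizer).** For any value of the bonus $b$ in (1):

(i) $|a|\le\sigma$ and $S^2=\sigma^2-a^2+\kappa(a+c)^2$.

(ii) If $b\ge0$ and $S>0$, then $k\ge\eta/(3(\sigma+b))$.

(iii) If $b>\sigma$, then $S>0$, $c\ge b$ and $kc\ge\eta/6$.

For the bonus $b=\operatorname{Cov}(z,w)$, we also have:

(iv) If $g\ge0$ and the steering is aligned, then $S>0$.

*Proof.* (i) Use Cauchy–Schwarz with $\mathbb E\rho=0$ and $\mathbb E\rho^2\le1$, and the identity $a+b=\kappa(a+c)$.

(ii) We have $\kappa S^2\le\sigma^2-a^2+(a+b)^2\le(\sigma+b)^2$, and $\kappa^{3/2}\ge2^{-3/2}>1/3$.

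(iii) Here $a>-b$, so $S>0$ and $\kappa c\ge b-b/G=\kappa b$. Now apply (ii).

(iv) Suppose $S=0$. Since $b\ge0$, we get $a=-b=-\sigma$. If $\sigma=0$, then $g\equiv0$, so $\mathbb Ez>0$ and (8) gives $b>0$, a contradiction. If $\sigma>0$, equality in Cauchy–Schwarz forces $\rho=-(x-\mathbb Ex)/\sigma$. Then $w=-g/\sigma$ is negative somewhere, which contradicts (5). ∎

**Lemma 9 (Two moment bounds).**

(i) If $u\ge0$, $\mathbb Eu^2=1$ and $0<\ell\le2$, then $\mathbb E[u^2e^{-\ell u}]\le e^{-\ell}$.

(ii) For aligned steering and $0<\theta\le1$, we have $\mathbb E[ze^{-\theta w/6}]\le e^{-\theta\omega/8}\,\mathbb Ez$.

*Proof.* (i) Let $F(v)=ve^{-\ell\sqrt v}$. Its derivative $(1-\ell\sqrt v/2)e^{-\ell\sqrt v}$ is nonnegative and decreasing on $[0,4/\ell^2]$, and negative afterwards. Thus $\bar F(v):=F(\min\{v,4/\ell^2\})$ is a concave majorant of $F$. Jensen's inequality gives $\mathbb EF(u^2)\le\bar F(1)=e^{-\ell}$.

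(ii) By convexity on $[0,2]$,
$$e^{-\theta w/6}\le1-\tfrac12(1-e^{-\theta/3})w\le1-\theta w/8.$$
Multiply by $z$, take expectations, and use (5). ∎

Now assume the hypotheses of Theorem 2. Put $s_t^2:=\mathbb E_tg^2\ge\sigma_t^2$, and define
$$Z_t:=\sum_iq_t(i)=\frac1{p_t},\qquad V_t:=\sum_iq_t(i)g(i)^2=s_t^2Z_t,$$
$$B_t:=\sum_iq_t(i)z(i)=Z_t\,\mathbb E_tz,\qquad R_t:=\frac{\sqrt{V_tZ_t^3}}\omega=\frac{s_tZ_t^2}\omega.$$
Call $t$ a *steering step* if $b_t>s_t$, and an *accuracy step* otherwise.

The main difficulty is that $c$ can be negative in an accuracy step, so the target can lose mass. The next lemma shows that the contraction of $V$ outweighs this loss.

**Lemma 10 (One-step progress).** In a steering step,
$$\sqrt{V_t}\le B_t,\qquad B_{t+1}\le e^{-h\omega/8}B_t,\qquad V_{t+1}\le V_t,\qquad R_{t+1}\le R_t.$$
In an accuracy step,
$$B_t\le R_t,\qquad B_{t+1}\le e^hB_t,\qquad V_{t+1}\le V_t,\qquad R_{t+1}\le e^{-h/60}R_t.$$

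*Proof.* Consider a steering step. By (8), $s<b\le\mathbb Ez$, so $\sqrt V=s\sqrt Z\le B$. By Lemma 8(iii), $q_{t+1}(i)\le q_t(i)e^{-hw(i)/6}$. Thus $V$, $Z$ and $R$ do not increase, and Lemma 9(ii) gives the bound on $B_{t+1}$.

Now consider an accuracy step. By (8), $\omega p\,\mathbb Ez\le s$, which is the inequality $B\le R$. It also shows that $s>0$, since $g$ and $z$ cannot both vanish identically. Set $u:=g/s$, so that $\mathbb Eu^2=1$. Lemma 8(ii) gives $ks\ge\eta/6$.

*Case 1: $c\ge0$.* Then $q_{t+1}(i)\le q_t(i)e^{-hu(i)/6}$, so $B$ and $Z$ do not increase. Lemma 9(i) gives $V_{t+1}\le e^{-h/6}V_t$, and hence $R_{t+1}\le e^{-h/12}R_t$.

*Case 2: $c<0$.* Since $\kappa c=\kappa b+\delta/(2G)$ and $b\ge0$, we have $\delta<0$. By hypothesis, therefore, $\eta=h\le1/20$. Also $a<0$ and $|a|\ge(G-1)|c|$. Lemma 8(i) then yields
$$S^2\ge\kappa G^2c^2,\qquad S^2\ge\sigma^2-a^2+\kappa a^2\ge\kappa\sigma^2.$$
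Writing $H:=k|c|$, we obtain
$$H\le\frac{\eta\sqrt\kappa}G\le\frac\eta{\sqrt8},\qquad k\sigma\le\eta.\tag{10}$$
The multiplier in (9) is $e^{-kg+Hw}\le e^{2H}\le e^h$, which proves the bound on $B_{t+1}$.

Let $\ell:=\min\{ks,3\eta/2\}$, so that $\eta/6\le\ell\le3/40$. We claim that
$$H\le\ell\,\mathbb Eu,\qquad H\,\mathbb E[u^2w]\le0.55\,\ell.\tag{11}$$

Suppose first that $\ell=ks$. Put $\mu:=|a|/s=\mathbb E[\rho u]\le\mathbb Eu$. Then $H\le k|a|=\ell\mu$, which gives the first inequality. Using $w\le2-(1+\rho)$ and Jensen's inequality under $\pi^+$,
$$\mathbb E[u^2w]\le2-\mathbb E[(1+\rho)u^2]\le2-(\mathbb Eu+\mu)^2\le2-4\mu^2.$$
The second inequality follows, since $\max_{\mu\ge0}\mu(2-4\mu^2)=4/(3\sqrt6)<0.55$.

Suppose instead that $\ell=3\eta/2<ks$. Then (10) gives $H\le\ell/4$ and $\sigma/s\le2/3$. Thus $\mathbb Eu=\sqrt{1-\sigma^2/s^2}>1/4$. Since $\mathbb E[u^2w]\le2$, both inequalities in (11) hold again.

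Because $H\le1/(20\sqrt8)$, convexity on $[0,2]$ gives
$$e^{Hw}\le1+\tfrac12(e^{2H}-1)w\le1+1.02Hw.$$
Together with $e^{-kg}\le e^{-\ell u}\le1$, this yields
$$e^{-kg+Hw}\le e^{-\ell u}+1.02Hw.$$
By Lemma 9(i) and (11),
$$\frac{V_{t+1}}{V_t}\le e^{-\ell}+0.561\ell\le1-\ell+\frac{\ell^2}2+0.561\ell\le1-0.4\ell.$$
By (11), $\mathbb Ew\le1$ and $\mathbb Eu\le1$,
$$\frac{Z_{t+1}}{Z_t}\le1-\ell\,\mathbb Eu+\frac{\ell^2}2+1.02\,\ell\,\mathbb Eu\le1+0.06\ell.$$
Therefore $R_{t+1}/R_t\le e^{(-0.4+0.18)\ell/2}=e^{-0.11\ell}\le e^{-h/60}$. ∎

### A.4 Proof of Theorem 2 and Proposition 1

Write $D:=\Delta_{\max}$. Since $g,z\ge0$, both are at most $D$.

**The linear rate.** Define
$$\Phi_t:=\max\{B_t,2R_t\},\qquad \Psi_t:=\max\{2B_t,\sqrt{V_t}\}.$$
In a steering step, Lemma 10 gives $\Psi_t=2B_t$ and $\sqrt{V_{t+1}}\le B_t\le e^{-h\omega/8}\Psi_t$. Hence
$$\Phi_{t+1}\le\Phi_t,\qquad \Psi_{t+1}\le e^{-h\omega/8}\Psi_t.$$
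In an accuracy step, it gives $\Phi_t=2R_t$ and $B_{t+1}\le e^hR_t\le e^{-h/60}\Phi_t$. Hence
$$\Phi_{t+1}\le e^{-h/60}\Phi_t,\qquad \Psi_{t+1}\le e^h\Psi_t.$$

Let $\Lambda_t:=\Phi_t^{69/70}\Psi_t^{1/70}$. Its logarithm falls by at least $h\omega/560$ in a steering step. In an accuracy step it falls by at least
$$\Big(\frac{69}{70\cdot60}-\frac1{70}\Big)h=\frac{9h}{4200}\ge\frac{h\omega}{560}.$$
Thus $\Lambda_t\le e^{-h\omega t/560}\Lambda_0$, and $\Lambda_0\le2D/(\omega p_0^2)$. Finally, $Z_t\ge1$ gives $s_t\le\sqrt{V_t}\le R_t$, so
$$\mathcal E_t\le s_t+\mathbb E_tz\le\sqrt{V_t}+B_t\le\tfrac32\min\{\Phi_t,\Psi_t\}\le\tfrac32\Lambda_t.$$
This proves (6), which implies (7) when $\varepsilon\ge g_{\min}$.

**The final phase.** Suppose $\varepsilon<g_{\min}$, and put $Q_t:=(1-p_t)/p_t$. By (6), at time
$$T_1:=\Big\lceil\frac{560}{h\omega}\log\frac{3456D^3}{\omega p_0^2g_{\min}^3}\Big\rceil$$
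we have $\mathcal E_{T_1}\le g_{\min}^3/(1152D^2)$. Since $\mathcal E_t\ge g_{\min}(1-p_t)$, it follows that $p_{T_1}\ge1/2$ and $Q_{T_1}\le(g_{\min}/(24D))^2$.

Consider any iteration with $Q\le(g_{\min}/(24D))^2$. As $b\ge0$, we have $c\ge-|a|\ge-\mathbb Eg\ge-DQ$. Hence
$$g(i)+c\,w(i)\ge g_{\min}-2DQ\ge g_{\min}/2\qquad(i\ne i^\star).$$
Also $\sigma\le s\le D\sqrt Q$ and $b\le DQ\le D\sqrt Q$, so Lemma 8(ii) gives $k\ge h/(6D\sqrt Q)$. Define
$$\zeta_t:=\frac{h\,g_{\min}}{24D\sqrt{Q_t}}.$$
By (9), $Q_{t+1}\le Q_te^{-2\zeta_t}$. The bound on $Q$ therefore persists, and
$$\zeta_{T_1}\ge h,\qquad \zeta_{t+1}\ge\zeta_te^{\zeta_t}\quad(t\ge T_1).$$

While $\zeta_t\le1$, we have $1/\zeta_{t+1}\le e^{-\zeta_t}/\zeta_t\le1/\zeta_t-1/2$. So $\zeta_t\ge1$ from time $T_2:=T_1+\lceil2/h\rceil$ onward, and then $\zeta_{T_2+n}\ge\exp^{(n)}(1)$. For $t\ge T_2$ we have $\mathcal E_t\le DQ_t\le D/\zeta_t$. Consequently
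$$T^{\rm VSPO}(\varepsilon)\le T_1+\lceil2/h\rceil+\log^*(D/\varepsilon).$$
The logarithm in (7) is at least $\log2$, so this proves (7) with a universal $C$.

**GRPO.** Apply Theorem 2 to the instance with accuracy reward $r$, behavioral reward $0$, and $\rho_t\equiv0$. This steering is $1$-aligned and has $\delta_t=0$. The score (1) equals $A_t^{\rm GRPO}$, and the accuracy gap is $\Delta_{\min}$. This proves Proposition 1. ∎

### A.5 Proof of Proposition 3 and Corollary 4

(a) Write $g$ and $z=\Delta-g>0$ for the gaps of the second arm. For that arm $w=\omega$. Moreover,
$$a=\omega p(1-p)g,\qquad b=\omega p(1-p)z,\qquad S\ge a+b=\omega p(1-p)\Delta.$$
By (9), $Q_t=(1-p_t)/p_t$ decreases, and
$$\log\frac{Q_t}{Q_{t+1}}\le\frac{\eta g}{\omega p_t(1-p_t)\Delta}+\eta\omega.$$
Let $Q_*:=4\max\{\varepsilon,g\}/(\omega^2\Delta)$ and suppose $Q_t\ge Q_*$. If $Q_t\ge1$, then $p_t(1-p_t)\ge p_0/2$. If $Q_t\le1$, then $p_t(1-p_t)\ge Q_t/4$. In both cases $p_t(1-p_t)\ge g/(\omega^2\Delta)$, so $\log Q_t$ falls by at most $2\eta\omega$.

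Finally, $Q_0\ge1/(2p_0)$, while $\mathcal E_t\le\varepsilon\le\Delta/2$ forces $Q_t\le2\varepsilon/\Delta\le Q_*$. The bound follows.

(b) It suffices to treat VSPO, since GRPO is a special case. Let $m_t:=1/\min_i\pi_t(i)$. When $S>0$, the update is $\pi_{t+1}\propto\pi_te^{k\varphi}$ with $\varphi:=x+c\rho$. By Lemma 8(i),
$$\operatorname{Var}\varphi\le\sigma^2+2ac+c^2\le S^2/\kappa.$$
For any two distinct arms,
$$\operatorname{Var}\varphi\ge\frac{\pi(i)\pi(j)}{\pi(i)+\pi(j)}\big(\varphi(i)-\varphi(j)\big)^2.\tag{12}$$
Hence $k|\varphi(i)-\varphi(j)|\le\eta\sqrt{2m_t}$, and so $m_{t+1}\le m_te^{\eta\sqrt{2m_t}}$. This also holds when $S=0$.

Choose $\bar m\ge m_0$ such that $ve^{\eta\sqrt{2v}}\le e^v$ for all $v\ge\bar m$. By induction, $m_t\le\exp^{(t)}(\bar m)$. Since $\mathcal E_t\ge\Delta_{\min}/m_t$,
$$T(\varepsilon)\ge\log^*(\Delta_{\min}/\varepsilon)-\log^*\bar m\ge\log^*(1/\varepsilon)-O(1).$$

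(c) If $\mathcal E_t\not\to0$, the claim is immediate. Otherwise $p_t\ge2/3$ for all large $t$. Since $g(i^\star)=0$, Cauchy–Schwarz bounds both $a^2$ and $(\mathbb Eg)^2$ by $(1-p)\mathbb Eg^2\le\mathbb Eg^2/3$. Thus
$$S^2\ge\sigma^2-a^2\ge\mathbb Eg^2/3\ge a^2.$$
Also $|a+b|\le S$, so $|b+a/G|=|a+b-\kappa a|\le2S$.

Take $j\ne i^\star$ with $g(j)=0$. As $|w(j)|\le2$, we get $q_{t+1}(j)\ge e^{-4\eta}q_t(j)$ for all large $t$. The claim follows from $\mathcal E_t\ge\frac23\Delta_jq_t(j)$.

(d) Take $j$ with $g(j)<0$, and suppose $\mathcal E_t\to0$. Then $p_t\to1$, so $a_t,b_t\to0$ and
$$g(j)+c_tw_t(j)\to g(j)<0.$$
By (9), the positive sequence $q_t(j)$ is eventually nondecreasing. This contradicts $p_t\to1$.

Corollary 4 follows by combining (b)–(d) with Proposition 1 and Theorem 2. ∎

### A.6 Proof of Proposition 5

In both instances, $\alpha=1$ and the suboptimal arms $j=1,\dots,K-1$ have $\Delta_j=2^{-j}$. They share the mass $1-p_0$ equally, and $p_0\le1/K$.

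**GRPO.** The iterates are $\pi_t(i)\propto\pi_0(i)e^{-\tau_t\Delta_i}$, where $\tau_0=0$ and $\tau_{t+1}=\tau_t+\eta\kappa/\sqrt{\operatorname{Var}_tr}$. Put $\bar\tau_t:=\max\{\tau_t,2\}$.

Suppose $\bar\tau_t\le2^{K-3}$, and choose $j$ with $2^{j-1}<\bar\tau_t\le2^j$. The normalizing constant is at most one, so arms $j$ and $j+1$ each have probability at least $1/(eK)$. Their rewards differ by $2^{-j-1}>1/(4\bar\tau_t)$. By (12),
$$\operatorname{Var}_tr\ge\frac1{32eK\bar\tau_t^2},\qquad\text{so}\qquad\bar\tau_{t+1}\le(1+10\eta\sqrt K)\,\bar\tau_t.$$
By induction, $\bar\tau_t\le2^{K-3}$ for all $t\le L_K$. At these times,
$$q_t(K-1)+q_t(K-2)\ge e^{-1/4}+e^{-1/2}>1.$$
Hence $p_t<1/2$ and $\mathcal E_t>\Delta_{\min}/2=2^{-K}$.

**VSPO, part (a).** Take $x\equiv0$, $z(j)=2^{-j}$ and $p_0=1/K$. Then $a=\sigma=0$ and $S=b/\sqrt\kappa$. The multiplier in (9) is
$$e^{-\eta\sqrt\kappa\,w}\le e^{-\eta w/2}\le1-\tfrac12(1-e^{-\eta})w.$$
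Best-of-two steering has $\mathbb E[w\mid i\ne i^\star]=1$, by the proof of Lemma 7. Therefore $Q_{t+1}\le(1-\eta/4)Q_t$. Since $Q_0=K-1$, we get $Q_t\le1$ for $t\ge4\eta^{-1}\log K$.

**VSPO, part (b).** Take $g(j)=2^{-K}$, $z(j)=2^{-j}-2^{-K}$ and $p_0=4^{-K}$. Use $\rho_t(i)=\mathbf 1\{i=i^\star\}-p_t$, which is $1$-aligned by Lemma 7. Here $a_t,b_t\ge0$, so $Q_t$ never increases.

At $t=0$ we have $\sigma\le2^{-K}\sqrt{p_0}=4^{-K}$ and $b=p_0\mathbb Ez\le4^{-K}/2$. Lemma 8(ii) gives $k\ge\eta4^K/5$. For all $t\ge1$, therefore,
$$\mathcal E_t\le Q_1\le4^Ke^{-\eta2^K/5}\le2^{-K}.\qquad∎$$

### A.7 Proof of Proposition 6

We have $\sigma\le D_x/2\le\bar b/48$. Lemma 8 gives $k\ge\eta/(6\bar b)$ and $kc\ge\eta/6$. Also $S\ge\bar b-\sigma\ge2\bar b/3$, so
$$kD_x\le\frac{3\eta D_x}{2\bar b}\le\frac{\eta\omega}{16}.$$
Let $B_t=\sum_iq_t(i)z(i)$ as before. Since $g\ge-D_x$, equation (9) and Lemma 9(ii) give
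$$B_{t+1}\le e^{\eta\omega/16}e^{-\eta\omega/8}B_t=e^{-\eta\omega/16}B_t.$$
For each arm with $g(i)>0$, equation (9) also gives $q_{t+1}(i)\le e^{-\eta g_+/(6\bar b)}q_t(i)$. Finally,
$$\mathcal E_t\le B_t+\sum_{i:\,g(i)>0}q_t(i)g(i).$$
At $t=0$ these two terms are at most $\alpha D_y/p_0$ and $D_x/p_0$, which proves the bound. ∎

### A.8 More on the $\gamma$-Good Condition

Exchanging $\pi_t^+$ and $\pi_t^-$ changes neither the update nor condition (3).

**Lemma 11.** Suppose that (3) holds at iteration $t$ with $\gamma>0$.

(i) We have $\mathcal E_t\ge G\gamma/2$. Consequently, (3) cannot hold at every iteration with a fixed $\gamma>0$.

(ii) If $D_y>0$, then $p_t=1/2$, and (3) fails at iteration $t+1$ for every positive margin.

(iii) After possibly exchanging the labels, $\delta_t>0$ and the steering is $1$-aligned at iteration $t$.

*Proof.* (i) We have $|\delta|=2|\sum_i\pi(i)\rho(i)\Delta_i|\le2\mathcal E_t$ and $|w|\le2$. The first inequality of (3) thus gives $\gamma\le2\mathcal E_t/G$. If (3) held at every iteration, (4) would give $\mathcal E_t\to0$, a contradiction.

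(ii) Apply the second inequality of (3) to an arm $i$ minimizing $y$:
$$2D_y\le\delta_yw(i)\le2|\delta_y|\le2D_y.$$
So $|\delta_y|=D_y$, and we may choose the labels so that $\delta_y=D_y$. Then $\pi^+$ is supported on the maximizers of $y$, and $\pi^-$ on its minimizers. As $\pi$ has full support, every arm is of one of these two types, with $\rho=1$ or $\rho=-1$ respectively.

The first inequality of (3) excludes $w(j)=0$ for $j\ne i^\star$. Hence $i^\star$ is the only maximizer of $y$, and $p_t=1/2$. Moreover, $S>0$ because $\delta\ne0$, and (3) gives
$$\kappa\big(g(j)+c\,w(j)\big)=\kappa g(j)+\frac{\delta+\alpha(G-1)\delta_y}{2G}\,w(j)\ge\kappa\Delta_j+\gamma>0.$$
Thus $p_{t+1}>1/2$, so (3) fails at iteration $t+1$.

(iii) Choose the labels so that $\delta>0$. Then (3) gives $w(j)>0$ for all $j\ne i^\star$. If $D_y=0$, then $z\equiv0$ and (5) holds. If $D_y>0$, the proof of (ii) shows that $w(j)=2$ for all $j\ne i^\star$. Then $\mathbb E[zw]=2\mathbb Ez$ and $\operatorname{Cov}(z,w)=2p\,\mathbb Ez$, so (5) holds with $\omega=1$. ∎
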